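# A DIRECT CONVERGENCE PROOF FOR THE HYBRID VISCOSITY EXTRAGRADIENT METHOD IN STRICTLY CONVEX 2-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ceng, Petruşel, Yao and Yao for their hybrid viscosity extragradient method, under their hypotheses, in a strictly convex and 2-uniformly smooth Banach space. The limit is found by minimizing a weighted mean of squared distances to the iterates, and one telescoping inequality then gives convergence of the whole sequence. The proof uses no implicit path of approximate fixed points, no Banach limit and no extraction of subsequences from the iterates.

**Key Words and Phrases:** Viscosity method, system of variational inequalities, nonexpansive mapping, accretive operator, asymptotic center.

**2010 Mathematics Subject Classification:** 47H09, 47H10, 47J25.

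## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real smooth Banach space $E$. The normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. We write $F(T)$ for the fixed point set of a mapping $T$. A mapping is nonexpansive if it is $1$-Lipschitz, and a $k$-contraction if it is $k$-Lipschitz with $0\le k<1$.

Given $B_1,B_2:C\to E$ and $\rho,\eta>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \rho B_1y^*+x^*-y^*,\,j(x-x^*)\rangle\ge0, & \forall x\in C,\\
\langle \eta B_2x^*+y^*-x^*,\,j(x-y^*)\rangle\ge0, & \forall x\in C.
\end{cases}\tag{1.1}
$$

In 2008, Ceng, Wang and Yao [5] treated this problem in Hilbert spaces by a relaxed extragradient method, and a short proof of their result appeared in [12]. In 2018, Ceng, Petruşel, Yao and Yao [4] considered strictly convex and 2-uniformly smooth spaces. Their method, (3.1) below, finds a solution of (1.1) whose first component is also a zero of an accretive operator and a common fixed point of a sequence of nonexpansive mappings.

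The proof in [4] merges the operators into one nonexpansive mapping $W$ and then has four parts.

1. Suzuki's lemma [14] gives $x_n-Wx_n\to0$ for the iterates $x_n$.
2. The theorem of Reich [11], in Xu's viscosity form [19], gives convergence of the path $z_t=tf(z_t)+(1-t)Wz_t$ as $t\to0^+$.
3. The iterates are compared with $z_t$, and the limits in $n$ and $t$ are interchanged.
4. A lemma on recursive inequalities finishes the argument.

Comparison with the path is the usual approach outside Hilbert spaces; see Shioji and Takahashi [13] and, closest to the present scheme, [6, 15, 20]. Reducing (3.1) to results of this kind still leaves the path theorem to be proved. That is done by minimizing an asymptotic distance to the path, extracting a convergent subsequence, and showing that the cluster point is unique [10, 11, 17]; see [9] for an account.

Our aim is to prove the theorem of [4] without the path. We minimize an asymptotic distance to the iterates themselves, averaged with weights that make the basic recursion telescope. The resulting inequality (3.7) shows that the minimum is zero and that the whole sequence converges, so it replaces parts 2–4 together. For part 1 we give a one-step argument with a function of Busemann type (Lemma 2.4). Only textbook facts about Banach spaces are used without proof.

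Several ingredients are borrowed. The mapping $W$ is that of [4], and its fixed points are identified by Bruck's argument [3]. Asymptotic centers go back to Edelstein [7]. The devices of finding a fixed point among the minimizers and moving it toward the anchor come from the proofs of Reich's theorem cited above, and the nearest point argument in Step 3 is also standard. Lemmas 2.1–2.3 are well known (see [1, 4, 18]), and the statement of Lemma 2.4 follows from Suzuki's extension [14] of Ishikawa's theorem [8]. What is new, as far as we know, is the use of the weighted means (3.5) with inequality (3.7), and the proof of Lemma 2.4.

## 2. Preliminaries

From now on $E$ is strictly convex and 2-uniformly smooth. The latter means (see [2]) that for some $c>0$,

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2c^2\|y\|^2,\quad\forall x,y\in E,$$

and the least such $c$ is the 2-uniform smoothness constant of $E$. We use the following standard facts; see, e.g., [16].

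- Since $E$ is uniformly smooth, it is reflexive and $j$ is norm-to-norm continuous.
- By reflexivity, a continuous convex function that tends to $\infty$ as $\|y\|\to\infty$ attains its minimum on each nonempty closed convex set.
- By strict convexity, every boundary point of a closed ball is an extreme point of it. In particular, nearest points in convex sets are unique.

A mapping $B:C\to E$ is $\alpha$-inverse-strongly accretive, where $\alpha>0$, if

$$\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2,\quad\forall x,y\in C.$$

An operator $A\subset E\times E$ is accretive if $\langle a-a',j(u-u')\rangle\ge0$ whenever $a\in Au$ and $a'\in Au'$. Its resolvents are $J_r=(I+rA)^{-1}$, $r>0$. A retraction $\Pi_C$ of $E$ onto $C$ is sunny if $\Pi_C(\Pi_Cx+t(x-\Pi_Cx))=\Pi_Cx$ for all $x\in E$ and $t\ge0$.

**Lemma 2.1.** *For all $x,y\in E$,*

$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2c^2\|y\|^2.\tag{2.1}$$

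*Proof.* The left inequality is a rearrangement of $2\langle x+y,j(x)\rangle\le\|x+y\|^2+\|x\|^2$. To get the right one, use the left one to bound $\|x-y\|^2$ from below in the inequality defining $c$. $\square$

The constant $c$ is used only through (2.1), so any $c>0$ for which (2.1) holds may be taken below.

**Lemma 2.2.** *(a) If $B:C\to E$ is $\alpha$-inverse-strongly accretive and $0<\rho\le\alpha/c^2$, then $I-\rho B$ is nonexpansive.*

*(b) If $\Pi_C$ is a sunny nonexpansive retraction of $E$ onto $C$, then $\langle x-\Pi_Cx,j(y-\Pi_Cx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

*Proof.* (a) By (2.1),

$$\|x-y-\rho(Bx-By)\|^2\le\|x-y\|^2-2\rho(\alpha-c^2\rho)\|Bx-By\|^2.$$

(b) Let $z=\Pi_Cx$ and $t>0$. Since $\Pi_C$ fixes $y$ and sends $z+t(x-z)$ to $z$,

$$\|y-z\|^2\le\|y-z-t(x-z)\|^2\le\|y-z\|^2-2t\langle x-z,j(y-z)\rangle+2c^2t^2\|x-z\|^2.$$

Cancel $\|y-z\|^2$, divide by $t$ and let $t\to0^+$. $\square$

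**Lemma 2.3.** *Let $A$ be accretive with $D(A)\subset C\subset\bigcap_{r>0}R(I+rA)$. Then each $J_r$ maps $C$ nonexpansively into itself, $F(J_r)=A^{-1}0$, and*

$$\|J_sx-J_rx\|\le|1-r/s|\,\|x-J_sx\|,\quad\forall x\in C,\ r,s>0.$$

*Proof.* For $x,y\in C$ write $x=u+sa$ and $y=u'+ra'$ with $a\in Au$ and $a'\in Au'$. Accretivity gives $\|u-u'\|^2\le\langle u-u'+r(a-a'),j(u-u')\rangle$, whence

$$\|u-u'\|\le\|x-y+(r-s)a\|\le\|x-y\|+|1-r/s|\,\|x-u\|.$$

Taking $s=r$ shows that $J_r$ is single-valued and nonexpansive on $C$, and taking $y=x$ gives the estimate. Finally, $J_rx=x$ means exactly that $0\in Ax$. $\square$

**Lemma 2.4.** *Let $T:C\to C$ be nonexpansive and let $\{x_n\}\subset C$ be a bounded sequence with*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n+e_n,$$

*where $e_n\to0$ and $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$. Then $x_n-Tx_n\to0$.*

*Proof.* Discarding finitely many terms, assume $b\le\beta_n\le1-b$ for some $b>0$. Put $u_n=Tx_n-x_n$, $d=\limsup_n\|u_n\|<\infty$, and

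$$h(s)=\limsup_{n\to\infty}\|x_n-su_n\|-sd,\quad s\ge0.$$

By the triangle inequality, $h\ge-\sup_n\|x_n\|$. Fix $s\ge0$ and let $\tau=(s+1)/b$. From

$$x_{n+1}=x_n+(1-\beta_n)u_n+e_n,\qquad u_{n+1}=\beta_nu_n+(Tx_{n+1}-Tx_n)-e_n$$

we obtain

$$x_{n+1}-\tau u_{n+1}=(x_n-su_n)-[\tau\beta_n-s-(1-\beta_n)]u_n-\tau(Tx_{n+1}-Tx_n)+(1+\tau)e_n.$$

The bracket is nonnegative by the choice of $\tau$, and $\|Tx_{n+1}-Tx_n\|\le(1-\beta_n)\|u_n\|+\|e_n\|$. Since $1-\beta_n\ge b$, it follows that

$$\|x_{n+1}-\tau u_{n+1}\|\le\|x_n-su_n\|+(\tau-s-b)\|u_n\|+(1+2\tau)\|e_n\|.$$

Here $\tau-s-b>0$, so taking upper limits gives $h(\tau)\le h(s)-bd$. As $s$ was arbitrary, $\inf h\le\inf h-bd$. Since $\inf h$ is finite, $d=0$. $\square$

## 3. Main results

The following is [4, Theorem 3.1]. There $\{r_n\}$ is required to decrease to a positive limit; we need only its convergence.

**Theorem 3.1.** *Let $E$ be a strictly convex and 2-uniformly smooth real Banach space with smoothness constant $c$. Let $C\subset E$ be nonempty, closed and convex, and let $\Pi_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Suppose that:*

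- *$A\subset E\times E$ is accretive and $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$;*
- *$B_1,B_2:C\to E$ are $\alpha$- and $\beta$-inverse-strongly accretive, respectively, with $0<\rho\le\alpha/c^2$ and $0<\eta\le\beta/c^2$;*
- *$f:C\to C$ is a $k$-contraction;*
- *$S_n:C\to C$, $n\ge0$, are nonexpansive, $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for each bounded $D\subset C$, and their pointwise limit $S$ satisfies $F(S)=\bigcap_nF(S_n)$.*

*Put $G=\Pi_C(I-\rho B_1)\Pi_C(I-\eta B_2)$ and assume that*

$$\Omega:=\bigcap_{n=0}^\infty F(S_n)\cap F(G)\cap A^{-1}0\ne\emptyset.$$

*Let $\lambda,\mu>0$ with $\nu:=1-\lambda-\mu>0$, and let $\{\alpha_n\},\{\beta_n\},\{r_n\}$ be positive sequences such that*

(i) $\alpha_n+\beta_n\le1$ *for all $n$;*

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iv) $r_n\to r\in(0,\infty)$.

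*Starting from any $x_0\in C$, define*

$$
\begin{cases}
y_n=\Pi_C(x_n-\eta B_2x_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\big[\lambda\Pi_C(y_n-\rho B_1y_n)+\mu S_nx_n+\nu J_{r_n}x_n\big].
\end{cases}\tag{3.1}
$$

*Then $x_n\to x^*\in\Omega$ and $y_n\to y^*$ in norm, the pair $(x^*,y^*)$ solves (1.1), and*

$$\langle(I-f)x^*,j(x^*-p)\rangle\le0,\quad\forall p\in\Omega.\tag{3.2}$$

*Proof.* By Lemmas 2.2 and 2.3, the mappings

$$W_n=\lambda G+\mu S_n+\nu J_{r_n},\qquad W=\lambda G+\mu S+\nu J_r$$

are nonexpansive self-mappings of $C$ that fix every point of $\Omega$. The iteration reads

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)W_nx_n.\tag{3.3}$$

Put $\gamma_n=(1-k)\alpha_n\in(0,1)$. The argument has five steps.

**Step 1.** *We have $F(W)=\Omega$.*

Let $Wx=x$ and $p\in\Omega$. Then $x$ is a convex combination, with positive coefficients, of $Gx$, $Sx$ and $J_rx$. These three points lie in the closed ball with center $p$ and radius $\|x-p\|$, of which $x$ is an extreme point. Hence all three equal $x$, and $x\in\Omega$.

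**Step 2.** *The sequence $\{x_n\}$ is bounded and $x_n-Wx_n\to0$.*

For $p\in\Omega$, (3.3) and the triangle inequality give

$$\|x_{n+1}-p-\alpha_n(f(p)-p)\|\le(1-\gamma_n)\|x_n-p\|.\tag{3.4}$$

By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\ \|f(p)-p\|/(1-k)\}$. So $\{x_n\}$, $\{f(x_n)\}$ and $\{W_nx_n\}$ are bounded. With $D=\{x_m:m\ge0\}$, Lemma 2.3 yields

$$\|W_nx_n-Wx_n\|\le\sum_{i\ge n}\sup_{x\in D}\|S_{i+1}x-S_ix\|+2|1-r/r_n|\,\|x_n-p\|\to0.$$

Thus $x_{n+1}=\beta_nx_n+(1-\beta_n)Wx_n+e_n$, where

$$e_n=\alpha_n(f(x_n)-W_nx_n)+(1-\beta_n)(W_nx_n-Wx_n)\to0,$$

and Lemma 2.4 applies.

**Step 3.** *Choice of $x^*$.*

Define $P_0=1$, $P_{n+1}=P_n/(1-\gamma_n)$ and

$$w_{n+1}=P_{n+1}-P_n=\gamma_nP_{n+1}\ge\gamma_n.$$

Then $\sum_{i=1}^nw_i=P_n-1\to\infty$ by (ii). For $y\in C$ set

$$\varphi_n(y)=\frac1{P_n}\sum_{i=1}^nw_i\|x_i-y\|^2,\qquad\varphi(y)=\limsup_{n\to\infty}\varphi_n(y).\tag{3.5}$$

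Since $\{x_n\}$ is bounded, $\varphi$ is finite, convex and Lipschitz on bounded sets, and $\varphi(y)\to\infty$ as $\|y\|\to\infty$. So the set $K$ of its minimizers over $C$ is nonempty, closed and convex.

For fixed $y\in C$, Step 2 gives

$$\|x_i-Wy\|^2\le(\|x_i-y\|+\|x_i-Wx_i\|)^2=\|x_i-y\|^2+o(1).$$

Because $P_n\to\infty$, the weighted means of a null sequence tend to zero. Therefore $\varphi(Wy)\le\varphi(y)$, and $W(K)\subset K$.

Fix $p\in\Omega$ and let $x^*$ be the unique point of $K$ nearest to $p$. Since $Wx^*\in K$ and $\|Wx^*-p\|\le\|x^*-p\|$, we have $Wx^*=x^*$. Thus $x^*$ minimizes $\varphi$ over $C$ and, by Step 1, belongs to $\Omega$.

**Step 4.** *We have $x_n\to x^*$.*

Write

$$v=\frac{f(x^*)-x^*}{1-k},\qquad a_n=\|x_n-x^*\|^2,\qquad g_n=\langle v,j(x_n-x^*)\rangle.$$

By (3.4) with $p=x^*$,

$$a_{n+1}-\gamma_ng_{n+1}=\langle x_{n+1}-x^*-\gamma_nv,\ j(x_{n+1}-x^*)\rangle\le(1-\gamma_n)\frac{a_n+a_{n+1}}2.$$

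Multiplying by $2P_{n+1}$ and rearranging, we get

$$P_{n+1}a_{n+1}-P_na_n\le w_{n+1}(2g_{n+1}-a_{n+1}),$$

which telescopes to

$$P_na_n-a_0\le\sum_{i=1}^nw_i(2g_i-a_i).\tag{3.6}$$

Let $0<t\le1-k$. The point $x^*+tv$ lies on the segment from $x^*$ to $f(x^*)$, hence in $C$. With $L=2c^2\|v\|^2$, the right inequality in (2.1) gives

$$2tg_i\le a_i-\|x_i-(x^*+tv)\|^2+Lt^2.$$

Multiply (3.6) by $t/P_n$ and insert this bound. The result is

$$\boxed{\,ta_n+\varphi_n(x^*+tv)\le(1-t)\varphi_n(x^*)+Lt^2+\frac{ta_0}{P_n}.\,}\tag{3.7}$$

Both terms on the left are nonnegative. Drop the first and take upper limits. By the minimality of $x^*$,

$$\varphi(x^*)\le\varphi(x^*+tv)\le(1-t)\varphi(x^*)+Lt^2.$$

So $\varphi(x^*)\le Lt$ for all small $t>0$, that is, $\varphi(x^*)=0$. Now drop the second term on the left of (3.7) instead. This gives $\limsup_na_n\le Lt$ for all small $t>0$, and hence $x_n\to x^*$.

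**Step 5.** *The remaining assertions hold.*

Let $p\in\Omega$. By (3.3),

$$\|x_{n+1}-p+\alpha_n(x_n-f(x_n))\|=\|(\alpha_n+\beta_n)(x_n-p)+(1-\alpha_n-\beta_n)(W_nx_n-p)\|\le\|x_n-p\|.$$

The left inequality in (2.1) therefore gives

$$2\alpha_n\langle x_n-f(x_n),j(x_{n+1}-p)\rangle\le\|x_n-p\|^2-\|x_{n+1}-p\|^2.$$

The partial sums of the right side are bounded, and the pairing on the left converges to $\langle x^*-f(x^*),j(x^*-p)\rangle$. Since $\sum_n\alpha_n=\infty$, this limit cannot be positive. This proves (3.2).

Finally, $\Pi_C(I-\eta B_2)$ is nonexpansive, so $y_n\to y^*:=\Pi_C(x^*-\eta B_2x^*)$. Also $x^*=Gx^*=\Pi_C(y^*-\rho B_1y^*)$. Lemma 2.2(b), applied at the points $y^*-\rho B_1y^*$ and $x^*-\eta B_2x^*$, gives the two inequalities of (1.1). $\square$

The case $B_1=B_2$ of the theorem is [4, Corollary 3.2]. The case of a single variational inequality, [4, Corollary 3.3], is recovered as follows.

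**Corollary 3.2.** *Under the hypotheses of Theorem 3.1 with $B_1=B$ and $B_2=0$, the sequence $\{x_n\}$ converges strongly to a point of $\bigcap_nF(S_n)\cap\mathrm{VI}(C,B)\cap A^{-1}0$, where*

$$\mathrm{VI}(C,B)=\{x\in C:\langle Bx,j(y-x)\rangle\ge0,\ \forall y\in C\}.$$

*This intersection coincides with $\Omega$.*

*Proof.* Here $G=\Pi_C(I-\rho B)$, and it suffices to show that $F(G)=\mathrm{VI}(C,B)$. Lemma 2.2(b) gives $F(G)\subset\mathrm{VI}(C,B)$. For $x\in\mathrm{VI}(C,B)$, the same lemma gives $\|x-Gx\|^2\le-\rho\langle Bx,j(Gx-x)\rangle\le0$. $\square$
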